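\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Ot}{\widetilde O}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}

\title{The Karhunen--Lo\`eve Transform from a Sparse Generator:\\
Randomized Hermitian Diagonalization in $\Ot(M^{2.272})$ Bit Operations}
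\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a covariance commutes with a structured Hermitian matrix of simple spectrum, called a matched generator, then its Karhunen--Lo\`eve transform (KLT) is the eigenbasis of that matrix. We ask whether the structure makes the transform cheaper to compute. For a general sparse $M\times M$ generator in finite precision, the best previous worst-case bound known to us is the dense one, $\Ot(M^\omega)$ bit operations, even for the eigenvalues alone. Here $\omega\in(2,3]$ is any number above the exponent of matrix multiplication, and $\Ot$ hides powers of $\log(M/\varepsilon)$. We improve this bound for every such $\omega$. Let $A$ be Hermitian with $O(\log(M/\varepsilon))$-bit entries, and suppose that $A$ can be multiplied exactly by a vector in $\Ot(\mu)$ bit operations, where $M\le\mu\le M^{\omega-1}$. We give a randomized algorithm that computes all eigenvalues of $A$ and all $M^2$ entries of an eigenbasis, with backward error $\varepsilon$, in $\Ot(M^2\mu^{(\omega-2)/(\omega-1)})$ bit operations. Nothing is assumed about eigenvalue gaps, conditioning, or the sparsity pattern. For $\Ot(M)$ nonzero entries the bound is $\Ot(M^{2.272})$, and it is $\Ot(M^{5/2})$ with classical matrix multiplication. The same bounds hold for the singular value decomposition and, under polynomial conditioning, for the explicit inverse of a sparse matrix. The proof packs $M$ shifted linear systems, with about $M/\mu^{1/(\omega-1)}$ different shifts, into one block Krylov least-squares problem and unpacks them by an exact polynomial division. As applications we obtain the Fourier basis of every graph with $\Ot(M)$ edges, and the KLT of a stationary field on any subset of a grid of comparable size, in $\Ot(M^{2.272})$ bit operations.
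\end{abstract}

\section{Introduction}\label{sec:intro}

The Karhunen--Lo\`eve transform of a covariance $R\in\CC^{M\times M}$ is a unitary matrix that diagonalizes $R$. It is the benchmark for energy compaction, and its drawback is cost: in general it must be found by a dense eigendecomposition. The classical way around this is to find a simpler matrix with the same eigenvectors, as Slepian did for band-limited sequences~\cite{slepian}. Thornton~\cite{thornton} turned the search for such a matrix into an eigenvalue problem. A small pencil selects, from a space of structured candidates, the \emph{matched generator} $A$ that most nearly commutes with $R$, and the eigenbasis of $A$ is then taken as the transform.

This paper concerns that last step. Once a structured generator is known, is the transform any cheaper to compute? For tridiagonal and rank-structured generators it is~\cite{gueisenstat,vogel}. For a generator that is merely sparse, such as the Laplacian of an arbitrary bounded-degree graph, the answer has depended on the model of computation. In exact arithmetic the Lanczos process reduces $A$ to tridiagonal form with $M$ matrix--vector products. In finite precision the Lanczos vectors lose orthogonality~\cite{paige}, and the standard remedies, full reorthogonalization or words of length proportional to $M$, have cubic cost. To our knowledge no algorithm has been shown to find all eigenvalues of every sparse Hermitian matrix, to inverse-polynomial accuracy, in fewer bit operations than the dense algorithms of~\cite{banks,shah}.

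We show that a fast matrix--vector product is enough. If one exact product with $A$ costs $\Ot(\mu)$ bit operations, where $M\le\mu\le M^{\omega-1}$, then a randomized algorithm produces a complete backward-stable eigendecomposition in
\begin{equation}\label{eq:T}
\Ot(\TT),\qquad \TT=M^2\mu^{(\omega-2)/(\omega-1)},
\end{equation}
bit operations (Theorem~\ref{thm:main}). This is below $M^\omega$ whenever $\mu<M^{\omega-1}$. For $\mu=M$ the exponent is $3-1/(\omega-1)$. The published value $\omega=2.372$~\cite{alman} makes it less than $2.272$, and any smaller value of $\omega$ lowers it further.

The main step is a theorem about many linear systems at once. Put $n\approx\mu^{1/(\omega-1)}$. Cutting the spectrum into windows of at most $n$ eigenvalues reduces diagonalization to about $M/n$ block systems
\begin{equation}\label{eq:systems}
(z_j-A)X_j=Y_j,\qquad Y_j\in\CC^{M\times n},
\end{equation}
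whose shifts $z_j$ may lie very close to the spectrum. Solving these separately is too slow. We solve them together by constructing a matrix polynomial $E(t)$ that takes a multiple of $Y_j$ as its value at $z_j$ and is divisible on the left by $t-A$, up to a tiny remainder. The quotient then takes a multiple of $X_j$ as its value at $z_j$. Divisibility is a single linear condition of block width $n$, however many shifts there are, so one block Krylov solve serves all the systems (Section~\ref{sec:multi}).

Two further ingredients keep the word length of that solve at $\Ot(M/n)$. One is a lower bound on the smallest singular value of a block Krylov matrix, which we prove by localizing Ritz vectors (Section~\ref{sec:krylov}). The other is a stable recursive solver for the normal equations (Section~\ref{sec:cauchy}). Section~\ref{sec:diag} assembles the eigensolver, and Section~\ref{sec:application} returns to the KLT.

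\subsection{Scope and contributions}

Section~\ref{sec:model} collects known tools. The recursion in Section~\ref{sec:cauchy} and the spectrum slicing in Section~\ref{sec:diag} are also known in outline, and we supply the error bounds that we need. The new results are the following. All are worst-case asymptotic statements, and we make no claim about practical speed.

\begin{enumerate}
\item \emph{Diagonalization below the dense bound.} Every Hermitian matrix with short entries and a fast exact product can be diagonalized, with small backward error and high probability, within the bound~\eqref{eq:T} (Theorem~\ref{thm:main}).

\item \emph{Many shifted systems from one Krylov solve.} The systems~\eqref{eq:systems}, with $M$ arbitrary right-hand sides in total and shifts at inverse-polynomial distance from the spectrum, can be solved within the same bound (Theorem~\ref{thm:multi}).

\item \emph{Inverses and singular value decompositions.} The bound also covers the explicit inverse of a polynomially conditioned fast matrix and the singular value decomposition of any fast matrix, Hermitian or not (Corollaries~\ref{cor:inverse} and~\ref{cor:svd}).

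\item \emph{A deterministic criterion for Krylov conditioning.} If the eigenvalues are separated and the starting block is bounded below on every short run of consecutive eigenvectors, then a mildly oversampled Krylov matrix of depth $m$ has smallest singular value at least $2^{-\Ot(m)}$ (Theorem~\ref{thm:krylov}).
\end{enumerate}

\subsection{Related work}

\emph{Sparse linear systems.} The closest predecessor is the solver of Peng and Vempala~\cite{pengvempala}, sharpened by Nie~\cite{nie}, which solves \emph{one} sparse system within the bound~\eqref{eq:T}. We take from it the plan of perturbing the matrix at random, running a block Krylov method of depth $m$ with words of length $\Ot(m)$, and exploiting the displacement structure of the Gram matrix. The resulting balance of costs is also theirs. Ghadiri, Peng, and Vempala~\cite{gpv} use that solver for batches of right-hand sides in optimization. Kelner~\cite{kelner} has since reduced the cost of one polynomially conditioned sparse system to $\Ot(M\mu)$ by $p$-adic lifting. Applied to each of $M$ right-hand sides in turn, that method costs $\Ot(M^2\mu)$.

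\emph{Black-box linear algebra over a field.} Eberly, Giesbrecht, Giorgi, Storjohann, and Villard~\cite{eberly} invert a sparse matrix in $\Ot(M^{3-1/(\omega-1)})$ field operations; see also~\cite{casacuberta}. That count ignores the growth of numbers in characteristic zero. Corollary~\ref{cor:inverse} reaches the same exponent in bit operations for the approximate complex inverse.

\emph{Conditioning of block Krylov matrices.} Bounds of the form $2^{-\Ot(m)}$ are proved in~\cite{pengvempala,nie,chen} by anti-concentration arguments. We need only a rectangular matrix, oversampled by logarithmic factors, and this easier case admits the short deterministic proof of Section~\ref{sec:krylov}.

\emph{Eigensolvers.} Dense diagonalization in nearly matrix-multiplication time is due to Banks, Garza-Vargas, Kulkarni, and Srivastava~\cite{banks}, building on~\cite{ddh}, and Shah~\cite{shah} treats the Hermitian case. We call it on small blocks. Extracting a spectral window from resolvents applied to a random block is the idea of contour-integral eigensolvers~\cite{sakurai,polizzi}. Coarse spectral information can be computed below matrix-multiplication time at a cost polynomial in $1/\varepsilon$~\cite{musco}, whereas our cost is polylogarithmic in $1/\varepsilon$.

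\emph{Graph Fourier transforms.} Existing accelerations approximate the eigenbasis by a product of sparse factors~\cite{lemagoarou} or rely on structure in the graph. For example, Fern\'andez-Mendui\~na, Pavez, and Ortega~\cite{fernandez} compute a factored eigenbasis in $O(kM^2)$ arithmetic operations when the graph splits recursively along cuts of $k$ edges. Our bound depends only on the numbers of vertices and edges.

\section{Fast Generators and the Bit Model}\label{sec:model}

A \emph{$P$-bit number} is a complex number whose real and imaginary parts are integer multiples of $2^{-P}$ of modulus at most $2^P$. Fix an integer $\beta\ge\log_2(2M)$. It serves as the input word length, the output accuracy $\varepsilon=2^{-\beta}$, and the exponent of the failure probability. The notation $\Ot$ hides factors $\beta^{O(1)}$. We write $\|\cdot\|$ for the spectral norm and $\ii=\sqrt{-1}$. Throughout, $\omega\in(2,3]$ is a fixed number strictly larger than the exponent of matrix multiplication over $\mathbb{Q}$.

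\begin{definition}[Fast matrix]\label{def:fast}
Let $M\le\mu\le M^{\omega-1}$. A matrix $A\in\CC^{M\times M}$ is \emph{$(\mu,\beta)$-fast} if its entries are $\beta$-bit numbers and we are given routines that compute $Av$ and $A^*v$ exactly, for every vector $v$ of $\beta$-bit numbers, in $\Ot(\mu)$ bit operations.
\end{definition}

Splitting a vector into digits shows that an exact product with a vector of $P$-bit numbers costs $\Ot(\mu P)$. In particular a $(\mu,\beta)$-fast matrix is $(\mu,c\beta)$-fast for every integer constant $c\ge1$. We may therefore replace $\beta$ by $c\beta$ in any statement below, and we may rescale by a power of two so that $\|A\|\le1$.

\begin{example}[Fast generators]\label{ex:fast}
A matrix of $\beta$-bit numbers with $\Ot(\mu)$ nonzero entries is fast. So is, with $\mu=M$, a stationary kernel $(r(x-y))_{x,y\in\Omega}$ with $\beta$-bit values, where $\Omega$ is any $M$-point subset of a box of $O(M)$ points in $\mathbb{Z}^d$ and $d$ is fixed. The product is then an exact convolution, which is done by fast integer multiplication. Sums and products of a bounded number of fast matrices are fast after enlarging $\beta$ by a constant factor. Sparse or stationary matrices with arbitrary entries of modulus at most $2^\beta$ are first rounded, which changes them by $O(M2^{-\beta})$ in norm.
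\end{example}

The window size used throughout the paper is
\begin{equation}\label{eq:n}
n=\lceil\mu^{1/(\omega-1)}\rceil\le M,\qquad\text{so that}\qquad \frac{M^3}{n}\le\frac{M^2\mu}{n}\le M^2n^{\omega-2}=O(\TT).
\end{equation}

\subsection{Standard tools}

\begin{enumerate}[leftmargin=3em,label=(F\arabic*)]
\item \emph{Products and inverses.} Two $s\times s$ matrices of $P$-bit numbers can be multiplied exactly in $s^\omega P\polylog(sP)$ bit operations. If $S$ is such a matrix and $\|S^{-1}\|\le2^P$, then $S^{-1}$ can be computed with error $2^{-P}$ within the same bound. This is the logarithmically stable inversion of~\cite{ddh}.

\item \emph{Dense diagonalization}~\cite{banks,shah}. Let $S$ be a Hermitian $s\times s$ matrix of $O(\beta)$-bit numbers, with $\log s=O(\beta)$. A randomized algorithm returns, in $\Ot(s^\omega)$ bit operations, a matrix $V$ and a real diagonal $\Lambda$ with $\|S-V\Lambda V^*\|\le2^{-\beta}$ and $\|V^*V-I\|\le2^{-\beta}$. The output can be checked by matrix products, so repetition reduces the failure probability to $2^{-\beta}$.

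\item \emph{Fast polynomial arithmetic}~\cite[Chapter~10]{gathen}. Let $z_1,\dots,z_k$, $k\le m$, lie in a commutative ring. The values at all $z_j$ of a polynomial of degree $O(m)$, and the coefficients of $\sum_jc_j\prod_{i\ne j}(t-z_i)$, can each be computed in $m\polylog m$ ring operations. If the $z_j$ have $O(\beta)$ bits, the other data have $\Ot(m)$ bits, and $\log m=O(\beta)$, both tasks are therefore done \emph{exactly} in $\Ot(m^2)$ bit operations. One clears denominators and works in $\mathbb{Z}[\ii]$ modulo an integer of $\Ot(m)$ bits that exceeds twice the size of every result.

\item \emph{Minami's estimate}~\cite{minami,grafvaghi,cgk}. Let $A$ be any Hermitian $M\times M$ matrix, and let $\Delta$ be diagonal with independent entries uniform on $[0,\eta]$. An interval $I$ contains two or more eigenvalues of $A+\Delta$ with probability at most $\frac12(\pi M|I|/\eta)^2$.
\end{enumerate}

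\subsection{Two random preparations}

\begin{lemma}[Eigenvalue separation]\label{lem:gap}
Let $A$ be Hermitian with $\|A\|\le1$, let $c\ge1$ be an integer constant, and put $\gamma=2^{-(3c+2)\beta-8}$. One can sample a real diagonal matrix $\Delta$ of $O(\beta)$-bit numbers, with $\|\Delta\|\le2^{-c\beta}$, such that the eigenvalues of $A+\Delta$ are pairwise at least $\gamma$ apart except with probability $2^{-c\beta}$.
\end{lemma}

\begin{proof}
Apply (F4) with $\eta=2^{-c\beta}$. There are at most $2/\gamma$ intervals of length $4\gamma$ such that any two points of $[-1,2]$ at distance at most $2\gamma$ lie together in one of them. So some gap is at most $2\gamma$ with probability at most $16\pi^2M^2\gamma/\eta^2\le2^{-c\beta}$. Truncating the entries of $\Delta$ to multiples of $\gamma/2$ moves each eigenvalue by at most $\gamma/2$.
\end{proof}

The second preparation is the randomized Hadamard sketch~\cite{ailon,tropp}.

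\begin{lemma}[A sketch for all windows]\label{lem:sketch}
Let $u_1,\dots,u_M$ be an orthonormal basis of $\CC^M$, and let $c\ge1$ be a constant. For some $s=O(n\beta^2)$ with $s\ge\max(n,2)$, one can sample $B\in\{\pm1\}^{M\times s}$, without knowing the basis, such that except with probability $2^{-c\beta}$,
\begin{equation}\label{eq:sketch}
\tfrac{s}{2}\|v\|^2\le\|B^*v\|^2\le2s\|v\|^2\quad\text{whenever $v$ lies in the span of $n$ consecutive $u_l$.}
\end{equation}
A product of $B$ or $B^*$ with a vector takes $\Ot(M)$ additions.
\end{lemma}

\begin{proof}
Let $H$ consist of the first $M$ rows of the $\pm1$ Walsh--Hadamard matrix of order $M'\in[M,2M)$, and let $D$ be a diagonal matrix of independent random signs. The columns $b_1,\dots,b_s$ of $B$ are drawn independently and uniformly from the columns of $DH$. The fast Hadamard transform gives the cost.

By Hoeffding's inequality and a union bound, except with probability $2^{-c\beta-1}$, every column $b$ of $DH$ satisfies $|u_l^*b|^2\le c'\beta$ for all $l$, where $c'$ depends only on $c$. Fix such a $D$, and let $Q$ consist of $n$ consecutive $u_l$. The matrices $Q^*b_ab_a^*Q$ are independent and positive semidefinite, with mean $I$ and norm at most $c'n\beta$. By the matrix Chernoff inequality~\cite{troppuser}, their sum has spectrum in $[s/2,2s]$ except with probability $2n\exp(-s/(8c'n\beta))$. A union bound over at most $M$ windows finishes the proof.
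\end{proof}

\section{Conditioning of the Block Krylov Matrix}\label{sec:krylov}

A polynomial of low degree cannot isolate a prescribed window inside a tight cluster of eigenvalues. For a lower bound on the Krylov matrix less is needed: given a vector, it is enough to isolate \emph{some} window, which may depend on the vector. The Ritz values of the vector show where to find one. We write $\sigma_M$ for the $M$-th largest singular value.

\begin{theorem}[Krylov conditioning]\label{thm:krylov}
Let $A\in\CC^{M\times M}$ be Hermitian with $\|A\|\le2$ and eigenvalues pairwise at least $\gamma\in(0,1]$ apart, and order its eigenvectors by eigenvalue. Let $B$ satisfy $\|B\|\le b$, and let $\|B^*v\|\ge\|v\|$ for every $v$ in the span of $n$ consecutive eigenvectors. Put
\[
r=\lceil\log_2(4b)\rceil+1,\qquad L=\lfloor\log_2(16/\gamma)\rfloor .
\]
If $m\ge r\lceil4LM/n\rceil$, then $K=[B,AB,\dots,A^{m-1}B]$ satisfies
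\[
\sigma_M(K)\ge\frac12\Bigl(\frac{\gamma}{60b}\Bigr)^m .
\]
\end{theorem}

\begin{proof}
Note that $b\ge1$, and set $\tau=\gamma/(12b)$. Fix a unit vector $y$. We must bound $\|K^*y\|$ from below.

Run the exact Lanczos recurrence from $v_1=y$,
\[
Av_i=e_{i-1}v_{i-1}+a_iv_i+e_iv_{i+1},\qquad |a_i|\le2,\quad 0\le e_i\le2,\quad e_0=0,
\]
and stop at the first index $h$ with $e_h<\tau$ or $h=m$. Let $V=[v_1,\dots,v_h]$ and $J=V^*AV$. For $w\in\CC^h$ with last coordinate $w_h$,
\begin{equation}\label{eq:lanczos}
AVw=VJw+e_hw_hv_{h+1}.
\end{equation}
By induction $v_i=q_i(A)y$ for $i\le h$, where $\deg q_i=i-1$ and the coefficients of $q_i$ have $\ell_1$ norm at most $(5/\tau)^{i-1}$. So every unit vector $v$ in the range of $V$ equals $q(A)y$, with $\deg q<m$ and coefficient norm at most $(5/\tau)^m$. Hence
\begin{equation}\label{eq:coef}
\|B^*v\|\le(5/\tau)^m\|K^*y\|.
\end{equation}
It now suffices to find such a $v$, and an interval containing at most $n$ eigenvalues, such that the spectral component of $v$ outside the interval has norm at most $1/(4b)$. The component inside then has norm at least $3/4$, so $\|B^*v\|\ge3/4-1/4$, and \eqref{eq:coef} gives the theorem.

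\emph{Early breakdown.} Suppose $e_h<\tau$. Let $w$ be a unit eigenvector of $J$ with eigenvalue $\theta$, and let $v=Vw$. By \eqref{eq:lanczos}, $\|(A-\theta)v\|<\tau$. The component of $v$ outside $[\theta-\gamma/3,\theta+\gamma/3]$ has norm at most $3\tau/\gamma=1/(4b)$, and this interval contains at most one eigenvalue.

\emph{No breakdown.} Otherwise $h=m$, and $J$ is an irreducible Jacobi matrix with $m$ distinct eigenvalues in $[-2,2]$. Group them into $\lfloor m/r\rfloor$ disjoint runs of $r$ consecutive values. The convex hulls $I$ of the runs are disjoint intervals of positive length. Write $2I$ for the concentric interval of twice the length.

We claim that some $2I$ contains at most $n$ eigenvalues of $A$. This is clear if some $|I|<\gamma/2$. If not, all lengths lie in $[\gamma/2,4]$, which is covered by $L$ classes $[\ell,2\ell)$. One class contains at least $\lfloor m/r\rfloor/L\ge4M/n$ of the intervals. Their centers are at least $\ell$ apart, and each point of $2I$ is at distance less than $2\ell$ from the center of $I$. So each point of the line lies in at most four of the doubled intervals of this class, and the claim follows by averaging.

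Fix this $I$, with center $\theta$. The eigenvectors of $J$ in its run span a space of dimension $r$. It contains a unit vector $w$ satisfying the $r-1$ linear conditions
\[
(J^iw)_m=0,\qquad 0\le i\le r-2 .
\]
For $v=Vw$, equation \eqref{eq:lanczos} gives $A^iv=VJ^iw$ for all $i\le r-1$. Therefore
\[
\|(A-\theta)^{r-1}v\|=\|(J-\theta)^{r-1}w\|\le(|I|/2)^{r-1}.
\]
Outside $2I$ we have $|\lambda-\theta|>|I|$, so the component of $v$ there has norm at most $2^{-(r-1)}\le1/(4b)$.
\end{proof}

\section{A Stable Block Cauchy Solver}\label{sec:cauchy}

In a suitable polynomial basis, the Gram matrix of a block Krylov space has Cauchy structure. We invert it by the divide-and-conquer method of Morf and of Bitmead and Anderson~\cite{morf,bitmead}, in the form that needs no compression of generators~\cite{cardinal,jeannerod}. The error analysis follows the pattern of~\cite{ddh}. The important point is that precision is lost once for each level of the recursion, not once for each block.

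\begin{proposition}[Block Cauchy systems]\label{prop:cauchy}
Let $m$ be a power of two, let $x_j=j+\ii$ for $1\le j\le m$, and let $P\ge\log_2(2ms)$. Let $G_i\in\CC^{s\times2s}$, $H_j\in\CC^{2s\times s}$, and $Y\in\CC^{ms\times s}$ have $P$-bit entries. Suppose that the block matrix
\begin{equation}\label{eq:cauchy}
C_{ij}=\frac{G_iH_j}{\bar x_i-x_j},\qquad 1\le i,j\le m,
\end{equation}
is Hermitian with spectrum in $[2^{-P},2^P]$. Then $C^{-1}Y$ can be computed with error $2^{-P}$ in
\[
(ms^\omega+m^2s^2)\,P\polylog(msP)
\]
bit operations.
\end{proposition}

\begin{proof}
\emph{The recursion.} Stack the $G_i$ into a block column $G$ and the $H_j$ into a block row $H$, and let $X=\diag(x_jI_s)$. Then \eqref{eq:cauchy} is equivalent to $X^*C-CX=GH$. We compute the pair
\[
\Phi(G,H)=(G^\sharp,H^\sharp)=(C^{-1}G,\,HC^{-1}).
\]
It represents the inverse, because $C^{-1}X^*-XC^{-1}=G^\sharp H^\sharp$ gives
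\begin{equation}\label{eq:cinv}
(C^{-1})_{ij}=\frac{G^\sharp_iH^\sharp_j}{\bar x_j-x_i}.
\end{equation}
A matrix of the form \eqref{eq:cauchy} or \eqref{eq:cinv} with $\ell\times\ell$ blocks can be multiplied by a block column or block row of width $O(s)$ using $O(\ell)$ products of $s\times s$ matrices and $O(\ell^2s^2)$ scalar operations. For instance, $(CW)_i=G_i\sum_j(H_jW_j)/(\bar x_i-x_j)$.

Split the block indices into halves, labeled by $a$ and $b$. First compute $(G_a^\sharp,H_a^\sharp)=\Phi(G_a,H_a)$ recursively, and set
\begin{equation}\label{eq:update1}
G'=G_b-C_{ba}G_a^\sharp,\qquad H'=H_b-H_a^\sharp C_{ab}.
\end{equation}
Multiply $X^*C-CX=GH$ on the left by $[-C_{ba}C_{aa}^{-1},\,I]$ and on the right by $\bigl[\begin{smallmatrix}-C_{aa}^{-1}C_{ab}\\ I\end{smallmatrix}\bigr]$. This shows that the Schur complement $C'=C_{bb}-C_{ba}C_{aa}^{-1}C_{ab}$ satisfies $X_b^*C'-C'X_b=G'H'$. Next compute $(G'^\sharp,H'^\sharp)=\Phi(G',H')$ recursively, and return
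\begin{equation}\label{eq:update2}
G^\sharp=\begin{bmatrix}G_a^\sharp-C_{aa}^{-1}C_{ab}G'^\sharp\\ G'^\sharp\end{bmatrix},\qquad
H^\sharp=\begin{bmatrix}H_a^\sharp-H'^\sharp C_{ba}C_{aa}^{-1},&H'^\sharp\end{bmatrix},
\end{equation}
applying $C_{aa}^{-1}$ by \eqref{eq:cinv}. A single block is inverted by (F1). These identities hold for every pair $(G,H)$, Hermitian or not, for which $C$ and $C_{aa}$ are invertible. In total the recursion uses $O(m\log(2m))$ block products, $m$ block inversions, and $O(m^2s^2)$ scalar operations.

\emph{Size of the exact data.} Let $\theta_\nu$ be the pair that a node $\nu$ of the recursion receives in exact arithmetic. By the quotient formula for Schur complements, the data at $\nu$ are obtained from $\bigl[\begin{smallmatrix}C&G\\ H&0\end{smallmatrix}\bigr]$ by eliminating, in one step, all block indices that precede $\nu$, and then restricting to $\nu$. So the matrix at $\nu$ is a principal submatrix of a Schur complement of $C$ and has spectrum in $[2^{-P},2^P]$. The inputs and outputs at $\nu$ have norm $2^{O(P)}$, with a constant that does not depend on $\nu$.

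Consequently there is a number $\Gamma=2^{O(P)}$, $\Gamma\ge5$, for which the following hold at every node, with distances in the Frobenius norm.
\begin{itemize}
\item Within distance $\Gamma^{-1}$ of $\theta_\nu$, the matrix of the node and its leading half are invertible, and $\Phi$ is $\Gamma$-Lipschitz.
\item The maps \eqref{eq:update1} and \eqref{eq:update2} are polynomials of bounded degree in the input of the node and the outputs of its children. They are $\Gamma$-Lipschitz within distance $1$ of their exact arguments.
\item In fixed-point arithmetic with unit $u$, these two maps, and $\Phi$ at a leaf, are evaluated on those neighborhoods with error at most $\Gamma u$.
\end{itemize}

\emph{Propagation of errors.} Take $u=\Gamma^{-8(\log_2m+1)}$, and put $\rho_h=\Gamma^{-3h-2}$ and $\epsilon_h=\Gamma^{4h+1}u$. We claim that if a node $\nu$ of height $h$ receives an input $\theta$ within $\rho_h$ of $\theta_\nu$, then its computed output is within $\epsilon_h$ of $\Phi(\theta)$.

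This holds at the leaves. At height $h\ge1$, the first child returns its output with error at most $\epsilon_{h-1}$. Let $\theta'$ be the value of \eqref{eq:update1} obtained from $\theta$ in exact arithmetic, and let $\hat\theta'$ be the computed value. Then $\theta'$ is within $2\Gamma^2\rho_h$ of the exact data of the second child, and
\[
\Fro{\hat\theta'-\theta'}\le2\Gamma\epsilon_{h-1}\le\Gamma^2\rho_h .
\]
Both $\theta'$ and $\hat\theta'$ therefore lie within $\rho_{h-1}$ of those data. So the second child returns a value within $\epsilon_{h-1}+2\Gamma^2\epsilon_{h-1}\le3\Gamma^2\epsilon_{h-1}$ of $\Phi(\theta')$. The error in \eqref{eq:update2} is at most $\Gamma(\epsilon_{h-1}+3\Gamma^2\epsilon_{h-1}+u)\le\epsilon_h$, which proves the claim.

At the root the error is at most $\Gamma^{-7}$. One more product with \eqref{eq:cinv} gives $C^{-1}Y$ with error $2^{-P}$, provided the constant in $\Gamma$ is large enough. All words have $O(P\log(2m))$ bits, and the cost follows.
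\end{proof}

\section{The Multiplexed Resolvent Theorem}\label{sec:multi}

Let $E(t)=\sum_{l=0}^dt^lE_l$ be a polynomial whose coefficients are matrices with $M$ rows, and write $E[A]=\sum_lA^lE_l$. Horner's recurrence $N_{d-1}=E_d$, $N_{l-1}=E_l+AN_l$ produces $N(t)=\sum_{l<d}t^lN_l$ with
\begin{equation}\label{eq:division}
E(t)=(t-A)N(t)+E[A].
\end{equation}
This classical identity also underlies the polynomial solution of Sylvester's equation~\cite{jameson}. We use it with a polynomial whose remainder has been made negligible.

\begin{theorem}[Many shifted systems]\label{thm:multi}
Let $A$ be Hermitian and $(\mu,\beta)$-fast, and let $k\le\lceil M/n\rceil$. Let $z_1,\dots,z_k$ be $\beta$-bit numbers, not necessarily distinct, at distance at least $2^{-\beta}$ from the spectrum of $A$. Let $Y_1,\dots,Y_k\in\CC^{M\times n}$ have $\beta$-bit entries. A randomized algorithm computes all the matrices $(z_j-A)^{-1}Y_j$ with error $2^{-\beta}$ in $\Ot(\TT)$ bit operations, and fails with probability at most $2^{-\beta}$.
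\end{theorem}

\begin{proof}
\emph{Step 1: preparation.} Rescale so that $\|A\|\le1$. For a large constant $c$, replace $A$ by $A+\Delta$ as in Lemma~\ref{lem:gap}, and replace $z_j$ by $z_j+j2^{-c\beta}$. By the resolvent identity the answers change by less than $2^{-\beta-1}$. Now $\|A\|\le2$, and the eigenvalues and the shifts are all pairwise at least $2^{-O(\beta)}$ apart.

Draw $B$ from Lemma~\ref{lem:sketch}. Except with probability $2^{-\beta}$, Theorem~\ref{thm:krylov} applies with $b=\sqrt{Ms}$ and a power of two $m\ge k$, and we have
\begin{equation}\label{eq:params}
m=\Ot(M/n),\qquad s=\Ot(n),\qquad \sigma_M\bigl([B,AB,\dots,A^{m-1}B]\bigr)\ge2^{-O(m\beta)}.
\end{equation}

\emph{Step 2: packing.} Put $p(t)=\prod_{j\le k}(t-z_j)$ and $p_j(t)=p(t)/(t-z_j)$, and define
\[
S(t)=\sum_{j\le k}p_j(t)Y_j,\qquad Z=S[A]\in\CC^{M\times n}.
\]
With the nodes $x_i=i+\ii$ of Proposition~\ref{prop:cauchy}, put $\chi(t)=\prod_{i\le m}(t-x_i)$ and $\phi_i(t)=\chi(t)/(t-x_i)$. Define
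\[
\mathbf K=p(A)\,[\phi_1(A)B,\dots,\phi_m(A)B],\qquad \mathbf V=\bigl(\phi_i(a)\bigr)_{1\le a,i\le m}\otimes I_s .
\]
Every polynomial $q$ of degree less than $m$ equals $\sum_i\phi_i\,q(x_i)/\phi_i(x_i)$, and $|\phi_i(x_i)|\ge1$. So the change of basis from the $\phi_i$ to the monomials, the matrix $\mathbf V$, and the inverses of both have norm $2^{O(m\beta)}$. The same bound holds for $p(A)^{\pm1}$. With \eqref{eq:params} this gives
\begin{equation}\label{eq:bounds}
\|\mathbf K\|,\ \ \sigma_M(\mathbf K)^{-1},\ \ \|\mathbf V\|,\ \ \|\mathbf V^{-1}\|,\ \ \Fro{Z}\ \le\ 2^{O(m\beta)}.
\end{equation}

\emph{Step 3: one least-squares problem.} Let $\alpha=2^{-c'm\beta}$, where the integer constant $c'$ is chosen in Step~4, and let
\[
C=\mathbf K^*\mathbf K+\alpha^2\mathbf V^*\mathbf V .
\]
The matrix $W^\circ=C^{-1}\mathbf K^*Z$ minimizes $\Fro{\mathbf KW-Z}^2+\alpha^2\Fro{\mathbf VW}^2$. Since $\mathbf K$ has full row rank, we may compare it with the minimum-norm solution of $\mathbf KW=Z$. This gives $\Fro{\mathbf KW^\circ-Z}\le\alpha\|\mathbf V\|\Fro{Z}/\sigma_M(\mathbf K)$. Thus every $W$ with $\|W-W^\circ\|\le\alpha$ satisfies
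\begin{equation}\label{eq:residual}
\|Z-\mathbf KW\|\le2^{O(m\beta)}\alpha,
\end{equation}
where the implied constant does not depend on $c'$.

To compute such a $W$ we show that $C$ has the form \eqref{eq:cauchy}. For a scalar polynomial $q$, let $\bar q$ have the conjugate coefficients, and put
\[
\mathcal M(q)=B^*(\bar p\,p\,q)(A)\,B+\alpha^2\sum_{a=1}^mq(a)\,I_s .
\]
Then $C_{ij}=\mathcal M(\bar\phi_i\phi_j)$ and $\mathcal M(\bar q)=\mathcal M(q)^*$. Applying $\mathcal M$ to the identity $\bar\phi_i\chi-\bar\chi\phi_j=(\bar x_i-x_j)\bar\phi_i\phi_j$ gives
\[
C_{ij}=\frac{F_i-F_j^*}{\bar x_i-x_j},\qquad F_i=\mathcal M(\bar\phi_i\chi).
\]
This is \eqref{eq:cauchy} with $G_i=[F_i,\,-I]$ and $H_j=\bigl[\begin{smallmatrix}I\\ F_j^*\end{smallmatrix}\bigr]$. The matrices $F_i$ and $\mathbf K^*Z$ have $O(m\beta)$-bit entries and are computed exactly. By \eqref{eq:bounds}, the spectrum of $C$ lies in $[2^{-P},2^P]$ for some $P=O(m\beta)$. Proposition~\ref{prop:cauchy} therefore returns a matrix $W$ of $\Ot(m)$-bit numbers, with blocks $W_1,\dots,W_m\in\CC^{s\times n}$, that satisfies \eqref{eq:residual}.

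\emph{Step 4: unpacking.} Form, exactly, the polynomial
\[
E(t)=S(t)-p(t)\sum_{i\le m}\phi_i(t)\,BW_i ,
\]
which has degree less than $2m$. Since $p(z_j)=0$, it satisfies
\[
E(z_j)=p_j(z_j)Y_j,\qquad E[A]=Z-\mathbf KW .
\]
Compute the quotient $N(t)$ of \eqref{eq:division} and its values at all $z_j$, again exactly. Setting $t=z_j$ in \eqref{eq:division} gives
\[
(z_j-A)^{-1}Y_j-\frac{N(z_j)}{p_j(z_j)}=\frac{(z_j-A)^{-1}(Z-\mathbf KW)}{p_j(z_j)} .
\]
We have $|p_j(z_j)|\ge2^{-O(m\beta)}$ and $\|(z_j-A)^{-1}\|\le2^{O(\beta)}$. By \eqref{eq:residual}, the right side has norm below $2^{-\beta-2}$ once $c'$ is large enough. We output $N(z_j)/p_j(z_j)$, rounded to $O(\beta)$ bits.

\emph{Step 5: cost.} Every number above has $\Ot(m)$ bits. The work is of four kinds.
\begin{enumerate}[leftmargin=2.4em,label=(\alph*)]
\item Products of $A$, $B$, or $B^*$ with a vector. They are used for the moments $B^*A^lB$ with $l<4m$, for $Z$, for the blocks $B^*A^lZ$ with $l<2m$, for multiplying the coefficients of $p\sum_i\phi_iW_i$ by $B$, and for Horner's recurrence. There are $O(ms)$ of them, at total cost $\Ot(m^2s\mu)=\Ot(M^2\mu/n)$.
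\item Linear combinations of blocks of size at most $s\times s$ with scalar coefficients. They give the $F_i$ from the moments, $\mathbf K^*Z$ from the blocks $B^*A^lZ$, and the coefficients of $p\sum_i\phi_iW_i$. Done directly, together with the scalar polynomials involved, they take $O(m^2s^2)$ operations, at total cost $\Ot(M^3/n)$.
\item The coefficients of $S(t)$ and the values $N(z_j)$. By (F3), applied to each of the $Mn$ matrix entries, they cost $\Ot(Mnm^2)=\Ot(M^3/n)$. The final divisions cost no more.
\item One use of Proposition~\ref{prop:cauchy}, at cost $\Ot(m^2s^\omega+m^3s^2)=\Ot(M^2n^{\omega-2}+M^3/n)$.
\end{enumerate}
By \eqref{eq:n}, each of these is $\Ot(\TT)$.
\end{proof}

\begin{remark}[Where the saving comes from]
The solve in Step~3 handles one right-hand side of width $n$ and spends $\Ot(m^2s^\omega)$ on dense products. Repeating it for each of the $M/n$ systems would cost about $m^3s^\omega$, which exceeds $M^\omega$ when $\omega<3$. Packing makes one solve sufficient. It raises the degree by $k\le m$ and the word length by $\Ot(k)$, and the Krylov method was already paying both of these.
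\end{remark}

\begin{corollary}[Explicit inverse]\label{cor:inverse}
Let $S$ be $(\mu,\beta)$-fast, not necessarily Hermitian, with $\|S^{-1}\|\le2^\beta$. For any $Y\in\CC^{M\times M}$ with $\beta$-bit entries, and in particular for $Y=I$, the matrix $S^{-1}Y$ can be computed with error $2^{-\beta}$ and failure probability $2^{-\beta}$ in $\Ot(\TT)$ bit operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:multi}, with a constant multiple of $\beta$, to $\bigl[\begin{smallmatrix}0&S\\ S^*&0\end{smallmatrix}\bigr]$. Take all shifts equal to zero, and split the columns of $\bigl[\begin{smallmatrix}Y\\ 0\end{smallmatrix}\bigr]$ into blocks.
\end{proof}

\section{The Diagonalization Theorem}\label{sec:diag}

Spectral projectors are obtained from resolvents through a standard rational approximation to the sign function.

\begin{lemma}[Rational sign function]\label{lem:sign}
For every constant $c\ge1$ one can compute $O(\beta^2)$ pairs $(w_l,\zeta_l)$ of $O(\beta)$-bit numbers, with $|\operatorname{Im}\zeta_l|\ge2^{-O(\beta)}$, such that
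\[
\Bigl|\sign(x)-\sum_l\frac{w_l}{\zeta_l-x}\Bigr|\le2^{-c\beta}\qquad\text{for all real $x$ with }2^{-c\beta}\le|x|\le8 .
\]
\end{lemma}

\begin{proof}
For $h\in(0,1]$ and $y_l=e^{lh}$,
\[
\frac h\pi\sum_{l\in\mathbb Z}\Bigl(\frac{y_l}{x-\ii y_l}+\frac{y_l}{x+\ii y_l}\Bigr)=\sign(x)\,\frac h\pi\sum_{l\in\mathbb Z}\sech(lh-\log|x|).
\]
The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)$, so by Poisson summation the right side is $\sign(x)+O(e^{-\pi^2/h})$. Take $h=1/(c'\beta)$ and keep the terms with $|lh|\le c'\beta$. For large $c'$ the total error is below $2^{-c\beta-1}$. Finally, round the weights and the poles to $O(\beta)$ bits.
\end{proof}

\begin{theorem}[Diagonalization of a fast Hermitian matrix]\label{thm:main}
Let $A\in\CC^{M\times M}$ be Hermitian and $(\mu,\beta)$-fast, where $M\le\mu\le M^{\omega-1}$, and let $\varepsilon=2^{-\beta}$. A randomized algorithm uses
\[
\Ot\bigl(M^2\mu^{(\omega-2)/(\omega-1)}\bigr)
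\]
bit operations and outputs a real diagonal matrix $\Lambda$ and all entries of a matrix $\widehat U\in\CC^{M\times M}$. With probability at least $1-\varepsilon$, there is a unitary matrix $U$ such that
\[
\|\widehat U-U\|\le\varepsilon,\qquad \|A-U\Lambda U^*\|\le\varepsilon .
\]
In that case the sorted entries of $\Lambda$ are within $\varepsilon$ of the sorted eigenvalues of $A$.
\end{theorem}

\begin{proof}
Rescale so that $\|A\|\le1$, enlarging $\beta$ by a constant factor. The algorithm makes $\Ot(M)$ calls to randomized subroutines. We run each with failure probability $2^{-c\beta}$ for a large constant $c$, so that the failure probabilities sum to at most $\varepsilon$, and we assume below that none fails. The algorithm is stopped if it exceeds its time bound.

\emph{Step 1: a grid that avoids the spectrum.} By Lemma~\ref{lem:gap}, replace $A$ by a fast matrix within $\varepsilon/2$ of it whose eigenvalues are pairwise at least $\gamma$ apart. Here $\gamma=2^{-O(\beta)}$ is a power of two, and now $\|A\|\le2$. Draw $B$ from Lemma~\ref{lem:sketch}, so that \eqref{eq:sketch} holds for the ordered eigenvectors $u_l$ of $A$.

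Put $g=2^{-c\beta}\gamma$, and choose $\xi$ uniformly among the multiples of $g$ in $[0,\gamma/2)$. Each eigenvalue is at distance less than $g$ from the grid $\xi+(\gamma/2)\mathbb Z$ for at most two choices of $\xi$. So except with probability $4M2^{-c\beta}$, the whole grid is at distance at least $g$ from the spectrum.

\emph{Step 2: sketched projectors.} For an interval $I=[a,a']\subseteq[\xi-4,\xi+4]$ with endpoints on the grid, the spectral projector of $A$ on $I$ is
\[
\Pi_I=\tfrac12\bigl(\sign(A-a)-\sign(A-a')\bigr).
\]
Let $\eta=2^{-c''\beta}$, where the constant $c''$ is chosen in Step~5. By Lemma~\ref{lem:sign}, the matrix $\sign(A-a)B$ is approximated within $\eta/2$ by a combination of $O(\beta^2)$ matrices $(a+\zeta_l-A)^{-1}B$. Each of these consists of $\lceil s/n\rceil=\Ot(1)$ blocks of width at most $n$. Hence, for any $O(M/n)$ such intervals, $\Ot(1)$ calls of Theorem~\ref{thm:multi} compute all the matrices $\Pi_IB$ with error $\eta$. The cost is $\Ot(\TT)$.

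\emph{Step 3: windows.} Let $d(I)$ be the number of eigenvalues in $I$. Applying \eqref{eq:sketch} to single eigenvectors gives
\[
\tfrac12d(I)\le w(I)\le2d(I),\qquad w(I)=\frac1s\Fro{\Pi_IB}^2=\frac1s\sum_{\lambda_l\in I}\|B^*u_l\|^2 .
\]
Step~2 gives $w(I)$ to within $1/8$. Start from $[\xi-4,\xi+4]$ and proceed level by level. Bisect an interval if its length exceeds $\gamma/2$ and its estimate of $w(I)$ is at least $n/4$. Otherwise call it a \emph{window}. All endpoints lie on the grid.

A bisected interval has $w(I)\ge n/8$, so it contains at least $n/16$ eigenvalues. Each level therefore has $O(M/n)$ intervals, and there are $O(\beta)$ levels. The total cost is $\Ot(\TT)$, and there are $\Ot(M/n)$ windows. A window either has length $\gamma/2$ or satisfies $w(I)\le n/4+1/8\le n/2$. In both cases $d(I)\le n$.

\emph{Step 4: the eigenvectors in one window.} Let $I$ be a window and put $d=d(I)$. Write $\approx$ for equality up to an error of norm $(Ms)^{O(1)}\eta$, with an absolute constant in the exponent. By \eqref{eq:sketch}, the matrix $\Pi_IB$ has $d$ nonzero singular values, and their squares lie in $[s/2,2s]$.

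Let $Y\approx\Pi_IB$ be the computed matrix. Use (F2) with accuracy $\eta$ to write $Y^*Y\approx V\Sigma V^*$. By Weyl's inequality, exactly $d$ entries of $\Sigma$ exceed $s/4$. If $d=0$, discard the window. Otherwise let $\Sigma_d$ and $V_d$ consist of those entries and the corresponding columns, and compute $Q\approx YV_d\Sigma_d^{-1/2}$. Then $Q^*Q\approx I_d$ and $\Pi_IQ\approx Q$. So the polar factor $Q_0$ of $\Pi_IQ$ is an exact orthonormal basis of the range of $\Pi_I$, and $Q_0\approx Q$.

Use (F2) again to write $Q^*AQ\approx V_I\Lambda_IV_I^*$, and output $\Lambda_I$ and $\widehat U_I=QV_I$. If $V_0$ is the unitary polar factor of $V_I$, then $U_I=Q_0V_0$ is an exact orthonormal basis of the range of $\Pi_I$, and
\begin{equation}\label{eq:local}
\widehat U_I\approx U_I,\qquad A\Pi_I\approx U_I\Lambda_IU_I^* .
\end{equation}
This step uses $O(\beta)$-bit words. It takes $d$ products with $A$ and $\Ot(M/n)$ dense operations on blocks of order at most $s$. Its cost over all windows is
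\[
\Ot\bigl(M\mu+(M/n)^2n^\omega\bigr)=\Ot(\TT).
\]

\emph{Step 5: assembly.} The ranges of the $\Pi_I$ are mutually orthogonal and span $\CC^M$. Concatenating the $U_I$ therefore gives a unitary matrix $U$. Define $\widehat U$ and $\Lambda$ in the same way. By \eqref{eq:local}, $\widehat U\approx U$ and $A\approx U\Lambda U^*$. For large $c''$ both errors are below $\varepsilon/2$, and undoing the perturbation of Step~1 proves the two inequalities. The last statement is Weyl's inequality.
\end{proof}

\begin{corollary}[Singular value decomposition]\label{cor:svd}
Let $S$ be $(\mu,\beta)$-fast, not necessarily Hermitian, and let $\varepsilon=2^{-\beta}$. In $\Ot(\TT)$ bit operations, and with probability at least $1-\varepsilon$, one can compute a nonnegative diagonal matrix $\Sigma$ and approximations within $\varepsilon$ of unitary matrices $U,V$ such that $\|S-U\Sigma V^*\|\le\varepsilon$.
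\end{corollary}

\begin{proof}
Diagonalize the fast matrices $S^*S$ and $SS^*$ by Theorem~\ref{thm:main} with accuracy $\eta=2^{-c\beta}$. Choose $\theta\in[\varepsilon^2/8,\varepsilon^2/4]$ at distance at least $\varepsilon^2/(32M)$ from the computed eigenvalues of $S^*S$. Let $\Sigma_1^2$ and $V_1$ be its computed eigenvalues above $\theta$ and their eigenvectors. Let $V_2$ and $U_2$ be the computed eigenvectors below $\theta$ of $S^*S$ and $SS^*$. Form $U_1=SV_1\Sigma_1^{-1}$ with at most $M$ products by $S$.

Up to errors $2^{O(\beta)}\eta$, with a constant independent of $c$, the columns of $U_1$ are orthonormal. By the Davis--Kahan theorem, up to errors of the same order, $V_1$ and hence $U_1$ span the right and left singular subspaces for singular values above $\sqrt\theta$, while $V_2$ and $U_2$ span their complements. So $[U_1,U_2]$ and $[V_1,V_2]$ are that close to unitary matrices. With $\Sigma=\Sigma_1\oplus0$, the backward error is at most $\sqrt\theta+2^{O(\beta)}\eta$. Take $c$ large.
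\end{proof}

\section{Application: Transforms from Matched Generators}\label{sec:application}

We now translate backward error for the generator into decorrelation of the covariance. Write $\off(X)$ for the off-diagonal part of a matrix $X$.

\begin{corollary}[The KLT from a fast generator]\label{cor:klt}
Let $A$ be Hermitian and $(\mu,\beta)$-fast, let $\varepsilon=2^{-\beta}$, and let $U$ be the unitary matrix that a successful run of Theorem~\ref{thm:main} approximates. Let $R$ be a covariance matrix.
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] If the eigenvalues of $A$ are pairwise at least $g\ge4\varepsilon$ apart, then
\[
\Fro{\off(U^*RU)}\le\frac2g\bigl(\Fro{RA-AR}+2\varepsilon\Fro{R}\bigr).
\]
\item[(ii)] If $R=f(A)$ with $f\colon\mathbb R\to\mathbb R$ Lipschitz with constant $L$, then $\Fro{\off(U^*RU)}\le L\sqrt M\,\varepsilon$. No gap is needed.
\item[(iii)] If $R=A$ is positive definite, the high-resolution coding penalty of $U$ satisfies
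\[
\frac12\log\frac{\prod_i(U^*RU)_{ii}}{\det R}\le\frac{M\varepsilon}{\lambda_{\min}(R)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $A'=U\Lambda U^*$, so that $\|A-A'\|\le\varepsilon$.

(i) The entries of $\Lambda$ are pairwise at least $g/2$ apart. The $(i,j)$ entry of $U^*(RA'-A'R)U$ is $(\Lambda_{jj}-\Lambda_{ii})(U^*RU)_{ij}$, and $\Fro{RA'-A'R}\le\Fro{RA-AR}+2\varepsilon\Fro{R}$.

(ii) For eigenpairs $(\lambda,u)$ of $A$ and $(\lambda',u')$ of $A'$ we have $u^*(f(A)-f(A'))u'=(f(\lambda)-f(\lambda'))u^*u'$. Summing squares gives $\Fro{f(A)-f(A')}\le L\Fro{A-A'}\le L\sqrt M\varepsilon$, and $U^*f(A')U$ is diagonal.

(iii) The sorted diagonal entries of $U^*RU$ and the sorted eigenvalues of $R$ are both within $\varepsilon$ of the sorted entries of $\Lambda$. Each of the $M$ ratios is therefore at most $1+2\varepsilon/\lambda_{\min}(R)$.
\end{proof}

The commutator in (i) is the quantity that the pencil of~\cite{thornton} minimizes. If the candidates are a bounded number of fast Hermitian matrices, every real combination with rounded coefficients is fast, so Theorem~\ref{thm:main} applies to the generator that the pencil selects.

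\begin{example}[Graph Fourier bases]
The Laplacian of an undirected graph with $M$ vertices, $\Ot(M)$ edges, and polynomially bounded weights is fast with $\mu=M$ after rounding. Its complete Fourier basis is computed to inverse-polynomial backward error in $\Ot(M^{2.272})$ bit operations. The graph may be an expander, and its spectrum may be clustered on any number of scales. By (ii), the same basis decorrelates every graph covariance $f(A)$ with a polynomially bounded Lipschitz constant, such as the heat kernel.
\end{example}

\begin{example}[Stationary fields on irregular regions]
Let a stationary field be observed on any $M$-point subset of a box of $O(M)$ grid points, in fixed dimension. By Example~\ref{ex:fast}, the rounded covariance is its own fast generator. Its KLT is computed to inverse-polynomial backward error in $\Ot(M^{2.272})$ bit operations. This includes discrete concentration problems for an arbitrary region and an arbitrary frequency band, and it does not require a commuting tridiagonal matrix to exist.
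\end{example}

\section{Discussion}\label{sec:discussion}

A generator with a fast exact product makes the KLT cheaper to compute than the dense bound allows, for every value $\omega>2$. No narrow band, small separator, or regularity of the spectrum is needed. The gain is unconditional as an upper bound. Whether it separates the sparse problem from the dense one depends on the true exponent of matrix multiplication, since both bounds are $M^{2+o(1)}$ if that exponent is $2$.

The result has limits. The algorithm is randomized. It needs exact products with the generator, and it uses intermediate words of length $\Ot(M/n)$, although its input and output have short words. Its guarantee is a backward error, so individual eigenvectors are accurate only where the gaps allow. It does not treat the non-Hermitian eigenproblem or generalized pencils.

The main open question is whether $\Ot(M\mu)$ bit operations suffice, which would match the size of the output when $\mu=M$. Kelner's theorem~\cite{kelner} reaches that bound for one linear system. In our algorithm the excess comes from performing $\Ot(M)$ matrix--vector products on words of length $\Ot(M/n)$. A version of Theorem~\ref{thm:multi} for constant window size $n$ that costs $\Ot(M\mu)$ would settle the question, by the argument of Section~\ref{sec:diag}.

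\end{document}
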